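\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\bY}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{State Heterogeneous Volatility When the State Is Endogenous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the state heterogeneous GARCH-It\^o (SG-It\^o) model, an observed daily state selects the volatility regime. The existing theory takes this state to be exogenous, but states such as heavy trading or illiquidity are produced by the same shocks as the day's prices. We ask what can be learned when the state is an unknown and arbitrary function of those shocks, including the microstructure noise. The quasi-maximum likelihood estimator can then be inconsistent. We show that all parameters can still be estimated, with no instrument and no selection model, from a short window at the opening of the next day. With $N$ days and $M\ge N^2$ prices per day, the convergence rate is $(NM)^{-1/4}$. This is faster than the rate previously established for exogenous states, and it is minimax optimal up to a factor $N^{o(1)}$. We also determine how the rate depends on the strength of the endogeneity and on the distance between the regimes, and we construct a Wald test of state heterogeneity that remains valid for endogenous states.
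\end{abstract}

\section{Introduction}\label{sec1}

Volatility behaves differently on different kinds of days, and regime-switching ARCH and GARCH models are the usual way to describe this \citep{HS94}. High-frequency prices make such models easier to estimate. Pre-averaging recovers a day's integrated volatility from $M$ noisy prices at the rate $M^{-1/4}$ \citep{JLMPV09}, which is optimal \citep{GJ01,R11}. The GARCH-It\^o model of \citet{KW16} and its extensions \citep{S21,SX26} connect these measurements to a daily recursion. \citet{CK21} combined the two lines of work in the state heterogeneous GARCH-It\^o (SG-It\^o) model, where an observed binary state decides which of two diffusions the price follows on each day. From $N$ days with $N^2/M\to0$, they obtained the rate $N^{-1/2}+M^{-1/4}$ for a quasi-maximum likelihood estimator (QMLE), together with a Wald test of equality of the regimes.

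Their theory treats the state as exogenous. Two of their seven empirical states, abnormal trading volume and a high--low illiquidity measure, are known only at the close of the day that they classify. Such variables are determined jointly with prices \citep{TP83}, and illiquidity is also tied to the microstructure noise. Days sorted in this way can look different even if a single regime generates all of them. This raises a question that, to our knowledge, has not been asked. \emph{If the state may depend in any way on the same day's shocks, can the regimes still be estimated and compared, and how accurately?}

Earlier work on endogenous regimes specifies the selection mechanism. Examples are the Roy model \citep{HH90} and the switching models of \citet{KPS08} and \citet{CCP17}. Even a Gaussian selection model can have a nonstandard minimax rate \citep{SZ26}. When the mechanism is unspecified, the known results are discouraging. \citet{MVBWS24} showed that if a fixed fraction of a Gaussian sample is subject to arbitrary selection, the error in estimating its mean decreases only logarithmically.

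The SG-It\^o model behaves much better, for two reasons. Its two regimes share one Brownian motion and start each day from the same variance, so just after the open it hardly matters which is selected. Moreover, that opening variance is the output of the previous day's regime. We therefore measure the opening variance over a fraction $\tau$ of the day and fit the daily recursion to it. The sampling error is of order $(N\tau)^{-1/2}M^{-1/4}$, and no selection rule can create a bias beyond $\tau^{1/2}M^{-1/4}$. The choice $\tau=N^{-1/2}$ gives the rate $(NM)^{-1/4}$. More generally, if $\delta$ bounds the distance between the regimes and $\kappa$ bounds the strength of the endogeneity, the minimax rate is
\begin{equation}\label{rate}
r_{N,M}(\delta,\kappa)=\max\bigl\{N^{-1/2}M^{-1/4},\ (\kappa\delta)^{1/2}(NM)^{-1/4}\bigr\},
\end{equation}
up to a factor $\exp(C\sqrt{\log N})$ in the lower bound. The second term is the price of endogeneity and is the subject of this paper. It vanishes when the regimes coincide, which makes a valid test possible.

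The lower bound is the harder part. It rests on a selection rule, close to a fair coin, that imitates a rise in volatility in both regimes at once. We build it from correlations between prices and noise that are exactly invisible in one regime and visible in the other. The tools are integration by parts on Wiener space \citep{B81}, which \citet{G01} and \citet{GG08} used to represent scores, and coupling by change of measure \citep{ATW06}. In the upper bound, restricting attention to a shrinking part of the data resembles the approach of \citet{AS98}, although they need a covariate that switches selection off and we do not. Narrow windows are also used in event studies, where identification rests on a dominating shock \citep{CM24}.

Section~\ref{sec2} defines the model and shows that the QMLE can fail. Section~\ref{sec3} gives the estimator, its rate and the lower bound. Section~\ref{sec4} treats testing, and Section~\ref{sec5} concludes. All proofs are in the Appendix.

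\section{SG-It\^o model with a same-day state}\label{sec2}

\subsection{Regimes and state selection}

We code the states as $1$ and $2$. The parameter is $\theta=(\theta_1,\theta_2)$, where
\[
\theta_i=(\omega_i,\gamma_i,\beta_i)\in\Theta_0=[\omega_l,\omega_u]\times[\gamma_l,\gamma_u]\times[\beta_l,\beta_u]\subset(0,\infty)\times(0,1)\times(0,\infty).
\]
The initial variance $v_0\in[v_l,v_u]\subset(0,\infty)$ is unknown, and we write $\vartheta=(\theta,v_0)$. The shocks of day $n$ are $\zeta_n=(B_n,\epsilon_{n,1},\dots,\epsilon_{n,M-1})$. Here $B_n$ is a Brownian motion on $[0,1]$, and the $\epsilon_{n,m}$ are i.i.d.\ noise variables independent of $B_n$. Let $(\F_n)$ be a filtration such that $\zeta_n$ is $\F_n$-measurable and independent of $\F_{n-1}$.

\begin{definition}\label{def1}
Given the opening variance $v_{n-1}$, the two potential paths of day $n$ start at zero and solve
\[
dZ_{i,n}(t)=\sigma_{i,n}(t)\,dB_n(t),\qquad \sigma_{i,n}^2(t)=a_i(t;v_{n-1})+\beta_iZ_{i,n}(t)^2,\qquad t\in[0,1],
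\]
where $a_i(t;v)=(1-t)v+t(\omega_i+\gamma_iv)$. A same-day state is any $\F_n$-measurable variable $s_n\in\{1,2\}$. The daily return and the next opening variance are
\begin{equation}\label{rec}
R_n=Z_{s_n,n}(1),\qquad v_n=\omega_{s_n}+\gamma_{s_n}v_{n-1}+\beta_{s_n}R_n^2 .
\end{equation}
For $n\le N$ we observe $s_n$, $R_n$ and $Y_{n,m}=Z_{s_n,n}(t_m)+\epsilon_{n,m}$, where $t_m=m/M$ and $1\le m<M$.
\end{definition}

These are the dynamics and observations of \citet{CK21} on a regular grid, with prices measured from the previous close. As in their estimation theory, the drift is zero and closing prices carry no noise. The difference is that $s_n$ may depend on $\zeta_n$, through a rule that is unknown and may change with $n$, $N$ and $M$. For a candidate $\vartheta'$, we write $v_n(\vartheta')$ for the recursion \eqref{rec} run with $\vartheta'$ on the observed states and returns.

\subsection{Quasi-likelihood under a same-day state}

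Let $IV_n=\int_0^1\sigma_{s_n,n}^2dt$, and let $RV_n$ be an estimator of it. Taking $v_0$ as known, the QMLE minimizes $\sum_n\{\log h_n(\theta)+RV_n/h_n(\theta)\}$, where
\[
h_n(\theta)=\int_0^1e^{\beta_{s_n}(1-t)}a_{s_n}\bigl(t;v_{n-1}(\theta,v_0)\bigr)\,dt .
\]
Its justification is that $IV_n-h_n(\theta)$ has mean zero given the past and $s_n$. A same-day state can destroy this property.

\begin{proposition}\label{prop1}
Let $\theta_1=\theta_2$ be an interior point of $\Theta_0$. Suppose that $\sup_nEv_n^2<\infty$ and $\sup_nE(RV_n-IV_n)^2\to0$. If $s_n=2$ exactly when $IV_n>h_n(\theta)$, then the QMLE is not consistent.
\end{proposition}

In this example there is a single regime, and the state merely records that the day was more volatile than expected.

\section{Estimation procedure}\label{sec3}

\subsection{Model setup}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm. Limits are taken as $N\to\infty$. The positive constants $c$ and $C$ may change from line to line. They do not depend on $N$, $M$, $\vartheta$, the selection rule, or the quantities $\delta$, $\kappa$ and $\tau$ below. Fix $L<\infty$ and $\varpi\in(0,1/8]$.

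\begin{assumption}\label{ass1}
(a) The noise has a fixed law with mean zero, variance $\eta^2>0$ and a finite eighth moment.
(b) $\max_{n\le N}Ev_n\le L$.
(c) With probability at least $1-L/N$, each state occurs on at least $\varpi N$ days.
(d) $N^2\le M$.
\end{assumption}

\begin{remark}
No stationarity or mixing is assumed. The state may be a deterministic function of the shocks, so no overlap condition is assumed either. Condition (d) contains the regime $N^2/M\to0$ of \citet{CK21}.
\end{remark}

Let $\pi_n=P(s_n=2\mid\F_{n-1},\zeta_n)$. For $\delta,\kappa\in[0,1]$, let $\cP(\delta,\kappa)$ be the class of models that satisfy Assumption~\ref{ass1} and
\[
|\theta_2-\theta_1|\le\delta\operatorname{diam}\Theta_0,\qquad \operatorname{Var}(\pi_n\mid\F_{n-1})\le\kappa^2\quad\text{for all }n\le N .
\]
Thus $\kappa$ is a sensitivity parameter in the spirit of \citet{R87}. The value $\kappa=0$ covers exogenous states and states known at the previous close. The values $\delta=\kappa=1$ impose no restriction. With
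\[
\tau_*=\min\{1,(\kappa\delta\sqrt N)^{-1}\}\in[N^{-1/2},1],
\]
the rate \eqref{rate} equals $(N\tau_*)^{-1/2}M^{-1/4}$.

\subsection{Opening-window least squares}

Choose a window length $\tau\in[M^{-1/3},1/2]$. Put $K=\lfloor\sqrt M\rfloor$, $J=\lfloor\tau M/(2K)\rfloor$ and $m_j=2K(j-1)$. For $j\le J$, block $j$ consists of the indices $m_j+1,\dots,m_j+2K$, and its center is $c_j=(m_j+K+1/2)/M$. Let $\bar Y_{n,j}$ be the mean of $Y_{n,m}$ over the block. With $\phi=2(K^2-1)/(3KM)$, the pre-averaging estimate of the variance in the block is
\[
Q_{n,j}=\frac1{\phi K^2}\Bigl[\Bigl\{\sum_{l=1}^K(Y_{n,m_j+K+l}-Y_{n,m_j+l})\Bigr\}^2-\sum_{l=1}^K(Y_{n,m_j+2l}-Y_{n,m_j+2l-1})^2\Bigr].
\]
We extrapolate to the open with the intercept weights of a linear regression on the centers,
\[
w_j=\frac1J-\frac{\bar c\,(c_j-\bar c)}{\sum_l(c_l-\bar c)^2},\qquad \bar c=\frac1J\sum_lc_l .
\]
They satisfy $\sum_jw_j=1$, $\sum_jw_jc_j=0$ and $|w_j|\le C/J$. Given a preliminary value $\tilde\theta$, the opening of day $n+1$ provides the following measurement of $v_n$:
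\[
y_n(\tilde\theta)=\sum_{j=1}^Jw_j\bigl(Q_{n+1,j}-\tilde\beta_{s_{n+1}}\bar Y_{n+1,j}^2\bigr).
\]
To avoid higher moments of $v_n$ we use self-weighting, as in \citet{L07}. Fix $\lambda\in(\gamma_u,1)$ and let $\bar v_n=1+\sum_{k=1}^n\lambda^{n-k}R_k^2$. Starting from any $\theta^{(0)}\in\Theta_0^2$, iterate
\begin{equation}\label{ls}
\vartheta^{(k)}\in\mathop{\mathrm{argmin}}_{\vartheta'\in\Theta_0^2\times[v_l,v_u]}\ \sum_{n=0}^{N-1}\Bigl\{\frac{y_n(\theta^{(k-1)})-v_n(\vartheta')}{\bar v_n}\Bigr\}^2 .
\end{equation}
The estimator $\hat\vartheta=(\hat\theta,\hat v_0)$ is the iterate with $k=\lceil\log_2M\rceil$.

\begin{theorem}\label{thm1}
For every $\alpha>0$ there are $\tau_0\in(0,1/2]$ and $C_\alpha<\infty$ with the following property. For all large $N$, all $\delta,\kappa\in[0,1]$ and all $\tau\in[M^{-1/3},\tau_0]$,
\[
\sup_{\cP(\delta,\kappa)}P\Bigl(|\hat\theta-\theta|>C_\alpha M^{-1/4}\bigl\{(N\tau)^{-1/2}+\kappa\delta\tau^{1/2}\bigr\}\Bigr)\le\alpha .
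\]
In particular, $\tau=\min(\tau_0,\tau_*)$ gives the rate $r_{N,M}(\delta,\kappa)$. The choice $\tau=N^{-1/2}$ gives $\hat\theta-\theta=O_p((NM)^{-1/4})$ uniformly over all same-day states that satisfy Assumption~\ref{ass1}.
\end{theorem}

\begin{remark}
The choice $\tau=N^{-1/2}$ requires no knowledge of the selection rule. Since $(NM)^{-1/4}\le N^{-3/4}$, the resulting rate is faster than the rate $N^{-1/2}$ that the QMLE attains with an exogenous state.
\end{remark}

\subsection{Minimax lower bound}

The estimator discards all but a vanishing fraction of the intraday prices. The next theorem shows that using the rest cannot improve the exponents.

\begin{assumption}\label{ass2}
The noise is Gaussian and $v_l<v_u$. The interior of $\Theta_0$ contains a point $(\omega,\gamma,\beta)$ with
\begin{equation}\label{stable}
\gamma+\beta\int_0^1e^{\beta(1-t)}(1-t+\gamma t)\,dt<1,
\end{equation}
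and $L$ exceeds a constant that depends only on this point and on $v_u$.
\end{assumption}

Inequality \eqref{stable} is the single-regime stability condition of \citet{CK21}.

\begin{theorem}\label{thm2}
Under Assumption~\ref{ass2} there is $C_*<\infty$ such that, for all sequences $M\ge N^2$ and $\delta,\kappa\in[0,1]$,
\[
\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_{\cP(\delta,\kappa)}P\Bigl(|\check\theta-\theta|\ge e^{-C_*\sqrt{\log N}}\,r_{N,M}(\delta,\kappa)\Bigr)\ge\frac12 ,
\]
where the infimum is over all estimators.
\end{theorem}

\begin{remark}
The proof exhibits two models whose data are asymptotically indistinguishable. In one, the state is a fair coin. In the other, it is endogenous, with $\pi_n\in[1/4,3/4]$ and $\|\pi_n-1/2\|_2\to0$. Hence this endogeneity cannot be detected, and an overlap condition would not improve the rate. For fixed $\delta>0$ the two models are also separated in $\omega_2-\omega_1$, so the bound applies to the contrast $\theta_2-\theta_1$ as well.
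\end{remark}

\section{Testing state heterogeneity}\label{sec4}

We now test $H_0:\theta_1=\theta_2$. Let $g_n(\vartheta')=\partial_\theta v_n(\vartheta')/\bar v_n$, $g_n=g_n(\vartheta)$ and $\hat g_n=g_n(\hat\vartheta)$. Let $\hat u_n$ be the weighted residual, that is, the term in braces in the last step of \eqref{ls} evaluated at $\hat\vartheta$. Define
\[
\hat W=\sum_n\hat g_n\hat g_n^\top,\qquad \hat V=\sum_n\hat g_n\hat g_n^\top\hat u_n^2,\qquad \hat\Sigma=\hat W^{-1}\hat V\hat W^{-1}.
\]
With $\Pi=(-I_3,I_3)$, the Wald statistic is $T_{N,M}=(\Pi\hat\theta)^\top(\Pi\hat\Sigma\Pi^\top)^{-1}\Pi\hat\theta$. We set $T_{N,M}=\infty$ if an inverse does not exist.

\begin{theorem}\label{thm3}
Consider a sequence of models in $\cP(\delta,\kappa)$, and let $M^{-1/3}\le\tau\to0$.

(a) Suppose that $\theta$ stays in a compact subset of the interior of $\Theta_0^2$, $N^2/M\to0$ and $\kappa\delta\tau\sqrt N\to0$. Suppose also that
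\[
\frac1N\sum_ng_ng_n^\top\xrightarrow{p}W,\qquad
\frac{\tau\sqrt M}{N}\sum_ng_ng_n^\top\operatorname{Var}\Bigl(\frac{y_n(\theta)}{\bar v_n}\Bigm|\F_n\Bigr)\xrightarrow{p}V
\]
for nonrandom positive definite matrices $W$ and $V$. Then
\[
(N\tau)^{1/2}M^{1/4}(\hat\theta-\theta)\xrightarrow{d}N(0,W^{-1}VW^{-1}),\qquad N\tau\sqrt M\,\hat\Sigma\xrightarrow{p}W^{-1}VW^{-1}.
\]
In particular, $T_{N,M}\xrightarrow{d}\chi^2(3)$ under $H_0$.

(b) If $(N\tau)^{1/2}M^{1/4}|\theta_2-\theta_1|\to\infty$, then $T_{N,M}\xrightarrow{p}\infty$.
\end{theorem}

\begin{remark}
The two matrix limits are the counterparts of those assumed in Theorem~4 of \citet{CK21}. Under $H_0$ we may take $\delta=0$, so the condition $\kappa\delta\tau\sqrt N\to0$ holds however strong the endogeneity is. The window may then shrink arbitrarily slowly. The test therefore detects differences much smaller than the error $(NM)^{-1/4}$ with which two well-separated regimes can be estimated.
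\end{remark}

\section{Conclusions}\label{sec5}

The SG-It\^o model does not need an exogenous state. The next day's opening identifies both regimes under arbitrary same-day selection, at the rate $(NM)^{-1/4}$, and no procedure has better exponents.

Our upper and lower bounds differ by the factor $\exp(C_*\sqrt{\log N})$, and we have not determined the exact subpolynomial term. The least favorable rule uses the microstructure noise, so Theorem~\ref{thm2} does not cover states restricted to depend on the efficient price alone. The identification also uses the continuity of variance from one close to the next open, which is part of the model. An empirical study, which we have not attempted, would have to allow for overnight and diurnal effects.

\appendix
\section{Appendix}

\subsection{Volatility within a day}

When we study a single day, we condition on $\F_{n-1}$, drop the index $n$ and write $v=v_{n-1}\ge c$. Constants never depend on $v$. A dot denotes a time derivative. For $p\ge2$, $C_p$ denotes a constant of the form $e^{Cp}$.

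We have $cv\le a_i\le Cv$ and $|\dot a_i|\le Cv$. Let $F_i(t,u)=\sqrt{a_i(t)/\beta_i}\,\sinh(\sqrt{\beta_i}u)$, and define $U_i$ by $Z_i=F_i(t,U_i)$. Then $\sigma_i=\partial_uF_i(t,U_i)=\sqrt{a_i}\cosh(\sqrt{\beta_i}U_i)$, and It\^o's formula gives
\begin{equation}\label{lamp}
dU_i=dB+\mu_i(t,U_i)\,dt,\qquad \mu_i(t,u)=-\frac{\beta_i+\dot a_i/a_i}{2\sqrt{\beta_i}}\tanh(\sqrt{\beta_i}u).
\end{equation}
Both $\mu_i$ and $\partial_u\mu_i$ are bounded, so $|U_i|\le|B|+C$. Hence
\begin{equation}\label{mom}
\sigma_i\ge c\sqrt v,\qquad \|\sigma_i(t)\|_p\le C_p\sqrt v,\qquad \|Z_i(t)-Z_i(s)\|_p\le C_p\sqrt{v|t-s|},
\end{equation}
where the last bound uses the Burkholder--Davis--Gundy (BDG) inequality.

\begin{lemma}\label{lem1}
(a) $\|\sigma_2(t)-\sigma_1(t)\|_4\le C\delta t\sqrt v$.
(b) For every interval $A$ of length $|A|$, $P(Z_i(1)^2\in A)\le C|A|^{1/4}$.
\end{lemma}

\begin{proof}
The functions $z\mapsto(a_i+\beta_iz^2)^{1/2}$ are uniformly Lipschitz and differ by at most $C\delta(tv+z^2)/\sqrt v$. By \eqref{mom} and BDG, $f(t)=\|\sigma_2(t)-\sigma_1(t)\|_4^2$ satisfies $f(t)\le C\delta^2t^2v+C\int_0^tf$. Gronwall's inequality gives (a).

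By \eqref{lamp}, Girsanov's theorem and the Cauchy--Schwarz inequality, $P(U_i(1)\in A')\le C\,\mathrm{Leb}(A')^{1/2}$ for every Borel set $A'$. Since $\partial_uF_i\ge c$ and $\mathrm{Leb}\{z:z^2\in A\}\le2|A|^{1/2}$, (b) follows.
\end{proof}

We also record some facts about the recursion. Since $\lambda>\gamma_u$, the function $v_n(\vartheta')$ and its first two derivatives are bounded by $C\bar v_n$. The derivatives that involve $v_0$ are bounded by $C\lambda^n$. Moreover $\bar v_n\ge\lambda\bar v_{n-1}$. Finally, $\beta_lR_k^2\le v_k$ gives $\|\bar v_n\|_p\le C\max_{k\le n}\|v_k\|_p$ for $p\ge1$.

\subsection{Proof of Proposition \ref{prop1}}

Let $f_n(\theta')=\partial_{\omega_2}h_n(\theta')\{RV_n-h_n(\theta')\}/h_n(\theta')^2$. We have $h_n\ge c$, and $\partial_{\omega_2}h_n$ is bounded and uniformly Lipschitz. So $f_n$ has the Lipschitz constant $C(1+|RV_n|)\bar v_{n-1}$, whose mean is bounded. If the QMLE were consistent, its first-order condition would give $N^{-1}\sum_nf_n(\theta)\xrightarrow{p}0$.

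Put $\xi_n=IV_n-h_n(\theta)$. Because $\theta_1=\theta_2$, the variable $h_n(\theta)$ is $\F_{n-1}$-measurable, and $\partial_{\omega_2}h_n(\theta)=c_1\one\{\xi_n>0\}+p_n$ with $c_1>0$ and $p_n$ bounded and $\F_{n-1}$-measurable. By Theorem~1(a) of \citet{CK21},
\[
\xi_n=2\int_0^1(e^{\beta_1(1-t)}-1)Z_{1,n}\sigma_{1,n}\,dB_n .
\]
Given $\F_{n-1}$, it thus has mean zero, second moment at least $cv_{n-1}^2$ and fourth moment at most $Cv_{n-1}^4$. H\"older's inequality gives $E[\xi_n^+\mid\F_{n-1}]\ge cv_{n-1}$. Replacing $RV_n$ by $IV_n$ and using the martingale law of large numbers, we obtain
\[
\frac1N\sum_nf_n(\theta)\ge\frac cN\sum_n\frac1{v_{n-1}}+o_p(1)\ge c\Bigl(\frac1N\sum_nv_{n-1}\Bigr)^{-1}+o_p(1).
\]
The right side is bounded away from zero in probability, which is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm1}}

Put $\rho=(\tau\sqrt M)^{-1/2}$, so that $\rho\asymp J^{-1/2}$ and $\rho\ge M^{-1/4}$.

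\begin{lemma}\label{lem2}
There are $\F_{n+1}$-measurable variables $e_n$, $b_n$ and $A_n$ such that, for all $\tilde\theta$,
\[
\{y_n(\tilde\theta)-v_n\}/\bar v_n=e_n+b_n+(\beta_{s_{n+1}}-\tilde\beta_{s_{n+1}})A_n ,
\]
where $E[e_n\mid\F_n]=0$, $\|e_n\|_4\le C\rho$, $\|b_n\|_2\le C\rho(\kappa\delta\tau+M^{-1/4})$ and $\|A_n\|_2\le C\tau$.
\end{lemma}

\begin{proof}
Consider day $n+1$ given $\F_n$, with $v=v_n$. Let $Q_j^i$ and $\bar Y_j^i$ be the block statistics of the potential prices $Z_i(t_m)+\epsilon_m$. Let $\mathcal G_j$ be generated by the shocks up to time $m_j/M$.

The noise contributions to the means of the two terms of $Q_j^i$ cancel. It\^o's isometry then gives $E[Q_j^i-\int\varphi_j\sigma_i^2dt\mid\mathcal G_j]=0$, where
\[
\varphi_j(t)=\frac{\min(l,2K-l)^2-\one\{l\text{ odd}\}}{\phi K^2}\qquad\text{for }t\in(t_{m_j+l},t_{m_j+l+1}],\quad1\le l<2K,
\]
and $\varphi_j=0$ elsewhere. This is a probability density, symmetric about $c_j$. Since $a_i$ is affine with $a_i(0)=v$,
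\[
\sum_jw_jQ_j^i=v+\beta_i\sum_jw_j\int\varphi_jZ_i^2\,dt+e^{(i)},\qquad e^{(i)}=\sum_jw_j\Bigl(Q_j^i-\int\varphi_j\sigma_i^2\,dt\Bigr).
\]
The terms in parentheses are martingale differences, and their $L_4$ norms are at most $Cv$ by \eqref{mom}. Next compare these terms for $i=1$ and $i=2$, using $x^2-y^2=(x-y)(x+y)$ in each square. The noise cancels in $x-y$, so Lemma~\ref{lem1}(a) and BDG bound the $L_2$ norm of the difference by $Cv\delta\tau$. Therefore
\[
Ee^{(i)}=0,\qquad\|e^{(i)}\|_4\le Cv\rho,\qquad\|e^{(2)}-e^{(1)}\|_2\le Cv\delta\tau\rho .
\]
The selected error is $e^{(s)}=e^{(1)}+\one\{s=2\}(e^{(2)}-e^{(1)})$, so
\[
|Ee^{(s)}|=|\operatorname{Cov}(\pi_{n+1},e^{(2)}-e^{(1)})|\le Cv\kappa\delta\tau\rho .
\]

Now expand $(\bar Y_j^i)^2$ and $Z_i(t)^2$ around $Z_i(m_j/M)$. This writes $(\bar Y^i_j)^2-\int\varphi_jZ_i^2dt$ as a martingale difference of $L_2$ norm at most $CvM^{-1/4}$, plus a quadratic term of $L_2$ norm at most $CvM^{-1/2}$. Its $w_j$-weighted sum therefore has $L_2$ norm at most $Cv\rho M^{-1/4}$. Since $\tau^3M\ge1$, it follows that $\|\sum_jw_j(\bar Y_j^i)^2\|_2\le Cv(\tau+\rho M^{-1/4})\le Cv\tau$.

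A selected variable is bounded by the sum of the absolute values of its two potential versions, and $v\le C\bar v_n$. The lemma follows with $e_n=(e^{(s)}-Ee^{(s)})/\bar v_n$ and $A_n=\sum_jw_j\bar Y_{n+1,j}^2/\bar v_n$.
\end{proof}

Let $x_n=(1,v_{n-1},R_n^2)^\top$, so that $|x_n|\le C\bar v_n$. The next lemma shows that no selection rule can make these regressors collinear.

\begin{lemma}\label{lem3}
For every $\alpha>0$ there is $c_\alpha>0$ such that, for large $N$ and with probability at least $1-\alpha$,
\[
\sum_{n=1}^{N-1}\one\{s_n=i\}\,(u^\top x_n)^2/\bar v_n^2\ge c_\alpha N|u|^2\qquad\text{for all }u\in\mathbb R^3,\ i=1,2 .
\]
\end{lemma}

\begin{proof}
Constants here may depend on $\alpha$. By Markov's inequality there is $C_1$ such that, with probability at least $1-\alpha/2$, at most $\varpi N/4$ days have $\bar v_n>C_1$.

Fix a unit vector $u$ and a small $\iota>0$. Consider a day $n\ge2$ with $\bar v_n\le C_1$ and $|u^\top x_n|\le2\iota$. If $|u_3|\ge\iota^{1/2}$, then $R_n^2$ lies in an $\F_{n-1}$-measurable interval of length $4\iota^{1/2}$. Otherwise $|u_1+u_2v_{n-1}|\le C\iota^{1/2}$. For small $\iota$ this forces $|u_2|\ge c$, and so $v_{n-1}$ lies in a fixed interval of length $C\iota^{1/2}$.

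Apply Lemma~\ref{lem1}(b) to both regimes. The first of these interval events has probability at most $C\iota^{1/8}$ given $\F_{n-1}$, and so does the second given $\F_{n-2}$. Choose $\iota$ with $C\iota^{1/8}\le\varpi/8$. By Chebyshev's inequality for martingales, with probability at least $1-C/N$ there are at most $\varpi N/4$ such days.

Take a union bound over a finite net of the unit sphere with mesh $c\iota$, and use Assumption~\ref{ass1}(c). For every unit vector $u$ and each $i$, at least $\varpi N/2-2$ days $n<N$ then have $s_n=i$, $\bar v_n\le C_1$ and $|u^\top x_n|>\iota$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Constants here may depend on $\alpha$. For a candidate $\vartheta'$, let $d_n=\{v_n(\vartheta')-v_n\}/\bar v_n$. Write $d=(d_0,\dots,d_{N-1})$, and define the vectors $e$, $b$ and $A$ in the same way. By \eqref{rec},
\begin{equation}\label{drec}
\bar v_nd_n=\gamma'_{s_n}\bar v_{n-1}d_{n-1}+x_n^\top(\theta'_{s_n}-\theta_{s_n}).
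\end{equation}
Hence $|x_n^\top(\theta'_{s_n}-\theta_{s_n})|/\bar v_n\le|d_n|+|d_{n-1}|$. On the event of Lemma~\ref{lem3}, for all $\vartheta'$,
\begin{equation}\label{ident}
\sqrt N|\theta'-\theta|+|v_0'-v_0|\le C|d| .
\end{equation}

Let $l(n,k)$ count the days in state $1$ among $n-k+1,\dots,n$. When \eqref{drec} is iterated, the coefficient at lag $k$ is $(\gamma_1')^{l(n,k)}(\gamma_2')^{k-l(n,k)}$. Thus $|\sum_nd_ne_n|\le(\sqrt N|\theta'-\theta|+|v_0'-v_0|)\,\mathcal M$ for all $\vartheta'$, where
\[
\mathcal M=\frac1{\sqrt N}\sum_{k\ge0}\sum_{l=0}^k\sum_{i=1}^2\gamma_u^k\Bigl|\sum_{n>k}\one\{l(n,k)=l,\ s_{n-k}=i\}\frac{x_{n-k}}{\bar v_n}e_n\Bigr|+\sum_n\gamma_u^n|e_n| .
\]
The inner sums are martingales, and $|x_{n-k}|/\bar v_n\le C\lambda^{-k}$. So $E\mathcal M\le C\rho$.

Now take $\vartheta'=\vartheta^{(k)}$ and $u_n=\{y_n(\theta^{(k-1)})-v_n\}/\bar v_n$. Minimality in \eqref{ls} gives $|d|^2\le2\sum_nd_nu_n$. By Lemma~\ref{lem2} and \eqref{ident}, $|d|\le C(\mathcal M+|b|+|\theta^{(k-1)}-\theta|\,|A|)$. Apply Markov's inequality to $\mathcal M$, $|b|$ and $|A|$, and use $\sqrt NM^{-1/4}\le1$. On an event of probability at least $1-\alpha$, for all $k$,
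\begin{equation}\label{contr}
c\sqrt N|\theta^{(k)}-\theta|\le|d|\le C\rho(1+\kappa\delta\tau\sqrt N)+C\tau\sqrt N|\theta^{(k-1)}-\theta| .
\end{equation}
Choose $\tau_0$ with $C\tau_0/c\le1/2$. Then $|\theta^{(k)}-\theta|\le C\rho(N^{-1/2}+\kappa\delta\tau)+C2^{-k}$. For the last two iterates, $2^{-k}\le2/M\le2\rho N^{-1/2}$. This proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\subsubsection{Two hypotheses}

Take $(\omega,\gamma,\beta)$ from Assumption~\ref{ass2} and $v_0\in(v_l,v_u)$. Let $\theta_1=(\omega,\gamma,\beta)$ and $\theta_2=(\omega,\gamma+c_0\delta,\beta)$. Here $0<c_0\le\operatorname{diam}\Theta_0/2$ is so small that $(\omega,\gamma+c_0,\beta)$ is interior and satisfies \eqref{stable}. In this subsection $\tau=\tau_*\ge M^{-1/4}$. For $\iota\to0$ to be chosen, put
\[
h=\iota(N\tau)^{-1/2}M^{-1/4},\qquad \nu(t)=1+\frac t\tau,\qquad \cE=h^2\sqrt M\int_0^1\frac{dt}{\nu(t)}=\frac{\iota^2\log(1+1/\tau)}N .
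\]
Note that $h^2\sqrt M\le1$ and $h^2\log M\le C\cE$.

The second parameter $\vartheta^h$ replaces $\omega_i$ by $\omega_i+(1-\gamma_i)h$ and $v_0$ by $v_0+h$. For all data we have $v_n(\vartheta^h)=v_n(\vartheta)+h$. Given the observed past, passing to $\vartheta^h$ therefore replaces each $a_i$ by $a_i+h$. Under $\vartheta^h$ the state is an independent fair coin. We shall construct a rule under $\vartheta$ that produces almost the same data.

Consider one day under $\vartheta$. Let $\bY_i=((Z_i(t_m)+\epsilon_m)_{m<M},Z_i(1))$, and let $P_i^h$ be the law of this vector when $a_i$ is replaced by $a_i+h$. For a random variable $f\ge0$, let $P_i[f]$ be the measure $A\mapsto E[f\one\{\bY_i\in A\}]$. For finite measures, let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Adapted means adapted to the filtration of $B$. For a process $X$ we abbreviate
\[
\langle X,\epsilon\rangle=\eta^{-2}\sum_{m=1}^{M-1}X(t_m)\epsilon_m .
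\]

\subsubsection{Separation of the regimes and invisible variables}

\begin{lemma}\label{lem4}
Let $\Gamma=\sigma_2-\sigma_1$. Then $c\delta vt/\sigma_2\le\Gamma\le C\delta t\sigma_1$. If $\delta>0$, then $G_i=\sigma_i/\Gamma$ satisfies, for $0<t/2\le s\le t$,
\[
\|G_i(t)\|_p\le\frac{C_p}{\delta t},\qquad\|G_i(t)-G_i(s)\|_p\le\frac{C_p}{\delta t}\Bigl(\frac{t-s}t\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $X_i^\pm=\sigma_i\pm\sqrt\beta Z_i=\sqrt{a_i}\,e^{\pm\sqrt\beta U_i}$. By \eqref{lamp},
\[
d\log X_i^\pm=\pm\sqrt\beta\,dB+\Bigl\{\frac{\beta a_i+\dot a_i}{(X_i^\pm)^2+a_i}-\frac\beta2\Bigr\}dt .
\]
For $a=v+yt$, the derivative of $(\beta a+y)/(x^2+a)$ in $y$ is $\{(1+\beta t)x^2+v\}/(x^2+a)^2>0$. The drift is Lipschitz in $\log x$, and $a_2-a_1=c_0\delta vt$. So $f=\log(X_2^\pm/X_1^\pm)$ is differentiable, with $f(0)=0$ and $\dot f\ge-C|f|$. Hence $\Delta^\pm=X_2^\pm-X_1^\pm\ge0$.

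We have $2\Gamma=\Delta^++\Delta^-$ and $2\sqrt\beta(Z_2-Z_1)=\Delta^+-\Delta^-$, so $\sqrt\beta|Z_2-Z_1|\le\Gamma$. Since $a_i=X_i^+X_i^-$,
\[
a_2-a_1=X_2^+\Delta^-+X_1^-\Delta^+\le4\sigma_2\Gamma,\qquad X_2^\pm/X_1^\pm\le a_2/a_1 .
\]
These give the two bounds on $\Gamma$. The bound on $\|G_i(t)\|_p$ follows from \eqref{mom}.

It\^o's formula gives $d\sigma_i=\beta Z_i\,dB+(\dot a_i+\beta a_i)/(2\sigma_i)\,dt$. Thus the diffusion coefficient of $\Gamma$ is at most $\sqrt\beta\,\Gamma$ in absolute value, and its drift is at most $C\delta v/\sigma_2+C\Gamma\le C\Gamma/t$. It follows that $dG_i=G_i(\alpha_1\,dB+\alpha_2\,dt/t)$ with bounded processes $\alpha_1$ and $\alpha_2$. BDG gives the last claim.
\end{proof}

Call $H$ \emph{admissible} if it is adapted and absolutely continuous, $H(0)=H(1)=0$ and $E\int_0^1\dot H^2dt<\infty$. For such $H$, define
\[
\cN_i(H)=\int_0^1\{\dot H-\partial_u\mu_i(t,U_i)H\}\,dB-\langle\sigma_iH,\epsilon\rangle .
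\]
This is the score of a perturbation that moves the price by $\sigma_iH$ and the noise by $-\sigma_iH$. It cannot be seen in regime $i$.

\begin{lemma}\label{lem5}
For admissible $H$, $E[\cN_i(H)\mid\bY_i]=0$.
\end{lemma}

\begin{proof}
We use two standard facts \citep[Sections 1.3 and 2.2]{N06}. First, the solution of \eqref{lamp} has the Malliavin derivative $D_sU_i(t)=\exp\int_s^t\partial_u\mu_i(r,U_i)\,dr$ for $s\le t$. Second, $E[X\int b\,dB]=E\int D_sX\,b(s)\,ds$ for $X\in\mathbb D^{1,2}$ and adapted square-integrable $b$.

For $b=\dot H-\partial_u\mu_iH$, variation of constants gives $\int_0^tD_sZ_i(t)b(s)\,ds=\sigma_i(t)H(t)$. Let $f$ be bounded with a bounded continuous gradient. Since $H(1)=0$,
\[
E\Bigl[f(\bY_i)\int b\,dB\Bigr]=\sum_{m<M}E\bigl[\partial_mf(\bY_i)\,\sigma_i(t_m)H(t_m)\bigr]=E\bigl[f(\bY_i)\langle\sigma_iH,\epsilon\rangle\bigr].
\]
The second equality is Gaussian integration by parts in $\epsilon_m$, given $B$.
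\end{proof}

\subsubsection{Linearization of the variance shift}

Let $t_*=1-1/M$. Let $q$ be adapted, with $|q|\le Ch/v$ and $q=0$ on $(t_*,1]$. Let $k(t)=k_0(t)+1/(1-t)$, where $k_0$ is positive, nonincreasing and at most $\sqrt M$. Denote by $O[k,q]$ the solution of $dO=q\,dB-kO\,dt$ with $O(0)=0$. Then
\begin{equation}\label{ou}
O(1)=0,\qquad\|O(t)\|_p^2\le\frac{Cp\,h^2}{v^2k(t)},\qquad\int_0^1k^2\|O\|_p^2\,dt\le Cp\,h^2\Bigl(\int_0^1k_0\,dt+\log M\Bigr).
\end{equation}
Indeed, the middle bound follows from BDG and $\int_0^t\exp(-2\int_s^tk)\,ds\le\min\{1/k_0(t),1-t\}$. The other two follow from it, because $|O(t)|\le M(1-t)|O(t_*)|$ for $t\ge t_*$.

\begin{lemma}\label{lem6}
Let $k=\sqrt M+1/(1-t)$. For each $i$ there is a process $q_i$ as above with the following property. Put $O_i=O[k,q_i]$ and $S_i=\int_0^1kO_i\,dB+\langle\sigma_iO_i,\epsilon\rangle$. Then every random variable $\Phi$ with $|\Phi|\le1/2$ satisfies
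\[
d_H^2(P_i^h,P_i[1+\Phi])\le C\bigl\{\|E[S_i-\Phi\mid\bY_i]\|_2^2+h^2+h^4M+M^{-1}\bigr\}.
\]
\end{lemma}

\begin{proof}
We drop the index $i$. Let $\tilde P$ be the law of the data when $a$ is replaced by $a+h$ on $[0,t_*]$ only.

\emph{Step 1: $d_H^2(P^h,\tilde P)\le C(h^2+M^{-1})$.} The two laws differ only in the transition from $Z(t_*)=z$ to $Z(1)$. Define $u$ by $F(1,u)=z$, and let $g\sim N(0,1/M)$. Since $|\partial_tF/\partial_uF|\le C$, we have $|U(t_*)-u|\le C/M$. By \eqref{lamp} and Girsanov's theorem, the transition law is within Kullback--Leibler divergence $C/M$ of the law of
\[
F(1,u+g)=z+\{a(1)+\beta z^2\}^{1/2}f(g).
\]
Here $f(0)=0$ and $f'(x)=\cosh(\sqrt\beta x)+\varrho\sinh(\sqrt\beta x)$, with $\varrho=\tanh(\sqrt\beta u)$. We have $\log f'(x)\ge\varrho\sqrt\beta x$ and $f(x)^2-x^2\le\varrho\sqrt\beta x^3+Cx^4e^{C|x|}$. The divergence of the law of $f(g)$ from that of $g$ is therefore
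\[
E\Bigl[\frac M2\{f(g)^2-g^2\}-\log f'(g)\Bigr]\le\frac CM .
\]
So the transition law is within $C/M$ of $N(z,\{a(1)+\beta z^2\}/M)$ in $d_H^2$. The same holds with $a+h$ in place of $a$, and the two normal laws are within $Ch^2$ of each other. All bounds are uniform in $z$.

\emph{Step 2: a density for $\tilde P$.} Let $q(t,u)=[\{1+h/(\partial_uF)^2\}^{1/2}-1]\one\{t\le t_*\}$. This function is Lipschitz in $u$, and $0\le q\le Ch/v$. The price underlying $\tilde P$ is $F(t,U')$, where
\begin{equation}\label{hyb}
dU'=\{1+q(t,U')\}\,dB'+\tilde\mu(t,U')\,dt
\end{equation}
for a Brownian motion $B'$, and $\tilde\mu=\mu-\frac12\sqrt\beta\,(2q+q^2)\tanh(\sqrt\beta u)$.

Let $O$ solve $dO=q(t,U+O)\,dB-kO\,dt$ with $O(0)=0$. The process in the statement of the lemma is $q(t,U+O)$. Then $U'=U+O$ satisfies \eqref{hyb} with $dB'=dB-b\,dt$, where
\[
b=\frac{kO+\tilde\mu(t,U')-\mu(t,U)}{1+q(t,U')}.
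\]
Put $D=F(t,U')-F(t,U)$ and
\[
\tilde S=\int_0^1b\,dB+\langle D,\epsilon\rangle,\qquad I=\int_0^1b^2dt+\eta^{-2}\sum_{m<M}D(t_m)^2,\qquad\Lambda=e^{\tilde S-I/2}.
\]
For fixed $M$, the variables $b(t)$ are sub-Gaussian uniformly in $t$, so Novikov's criterion applies on short intervals. Under the probability with density $\Lambda$, the process $B'$ is a Brownian motion, and the $\epsilon_m-D(t_m)$ are i.i.d.\ $N(0,\eta^2)$ and independent of it. Moreover
\[
Z(t_m)+\epsilon_m=F(t_m,U'(t_m))+\{\epsilon_m-D(t_m)\},\qquad Z(1)=F(1,U'(1)).
\]
Hence $\tilde P=P[\Lambda]$. We have $|b-kO|\le C(hk|O|+h+|O|)$ and $|D-\sigma O|\le C\sigma O^2e^{C|O|}$. By \eqref{mom}, \eqref{ou} and BDG,
\begin{equation}\label{stil}
\|\tilde S-S\|_2^2\le Ch^2,\qquad E\mathcal R\le Ch^4M,\qquad\text{where }\mathcal R=\tilde S^4+I^2 .
\end{equation}

\emph{Step 3: expansion of $\Lambda$.} Let $\mathcal H=1+\tilde S+(\tilde S^2-I)/2+(\tilde S^3-3\tilde SI)/6$. Integrating out $\epsilon$ leaves the Hermite martingales of $\int b\,dB$, so $E\mathcal H=1$. On $\Omega_0=\{|\tilde S|\le1/2,\ I\le1\}$, both $|\Lambda-\mathcal H|$ and $\{\Lambda^{1/2}-(1+\tilde S)^{1/2}\}^2$ are at most $C\mathcal R$. Off $\Omega_0$, we have $1+|\mathcal H|\le C\mathcal R$. Since $E\Lambda=E\mathcal H$,
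\[
E[\Lambda;\Omega_0^c]=E[\mathcal H-\Lambda;\Omega_0]+E[\mathcal H;\Omega_0^c]\le CE\mathcal R .
\]
Let $S^\circ$ be $\tilde S$ truncated to $[-1/2,1/2]$. The preceding bounds and the data processing inequality give $d_H^2(P[\Lambda],P[1+S^\circ])\le CE\mathcal R$. The map $x\mapsto\sqrt{1+x}$ is $1$-Lipschitz on $[-1/2,1/2]$, so
\[
d_H(P[1+S^\circ],P[1+\Phi])\le\|E[S^\circ-\Phi\mid\bY]\|_2 .
\]
Finally, $\|S^\circ-\tilde S\|_2^2\le4E\mathcal R$. The lemma follows from \eqref{stil} and Step~1.
\end{proof}

\subsubsection{The least favorable rule}

Whatever probability a rule adds to one state, it removes from the other. We therefore need a single variable that looks like $S_2$ in regime $2$ and like $-S_1$ in regime $1$.

\begin{lemma}\label{lem7}
There is a function $\Psi$ of $v$ and the day's shocks such that, for $i=1,2$ and $p\ge2$,
\[
\|E[S_i-(-1)^i\Psi\mid\bY_i]\|_2^2\le C\cE,\qquad\|\Psi\|_p^2\le C_p\kappa^2N\cE .
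\]
\end{lemma}

\begin{proof}
If $\tau=1$, then $\|S_i\|_2^2\le Ch^2\sqrt M\le C\cE$, and we take $\Psi=0$. Assume now that $\tau<1$, so that $(\delta\tau)^{-2}=\kappa^2N$.

\emph{Step 1: moving the score into the noise.} Let $\bar k=\sqrt M/\nu+1/(1-t)$ and $\bar O_i=O[\bar k,q_i]$. The process $\bar O_i-O_i$ is admissible, with derivative $kO_i-\bar k\bar O_i$. Hence
\[
S_i-\cN_i(\bar O_i-O_i)=\langle\sigma_i\bar O_i,\epsilon\rangle+\int_0^1\{\bar k\bar O_i+\partial_u\mu_i\,(\bar O_i-O_i)\}\,dB .
\]
By \eqref{ou} and Lemma~\ref{lem5},
\begin{equation}\label{step1}
\|E[S_i-\langle\sigma_i\bar O_i,\epsilon\rangle\mid\bY_i]\|_2^2\le C\cE .
\end{equation}

\emph{Step 2: an admissible $H_i$ with $\Gamma H_i$ close to $\sigma_i\bar O_i$.} Let $\chi(t)=\min\{1,(t/\tau-1)_+\}$ and $X_i=\chi G_i\bar O_i$, with $X_i(t)=0$ for all real $t\le\tau$. Put
\[
\ell(t)=\frac1{\sqrt M\,\nu(t)},\qquad\psi(t)=\frac h{v\delta\tau\nu(t)} .
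\]
For large $M$ we have $\ell\le\tau/2$ and $|\dot\ell|\le1$. We claim that, for $t-\ell(t)\le s\le t\le t_*$,
\begin{equation}\label{hold}
\|X_i(s)\|_p\le C_p\psi(t)\{M\ell(t)\}^{-1/2},\qquad\|X_i(t)-X_i(s)\|_p\le C_p\psi(t)\ell(t)^{1/2}.
\end{equation}
We may assume $t>\tau$, so that $s\ge t/2$ and $t\asymp\tau\nu(t)$. Since $|\chi(t)-\chi(s)|\le C(t-s)/t$, the process $\chi G_i$ obeys both bounds stated for $G_i$ in Lemma~\ref{lem4}. By \eqref{ou},
\[
\|\bar O_i(s)\|_p\le C_p(h/v)\{M\ell(t)\}^{-1/2}\le C_p(h/v)\sqrt t,
\]
where the last step uses $\tau\sqrt M\ge1$. The equation for $\bar O_i$ also gives
\[
\|\bar O_i(t)-\bar O_i(s)\|_p\le C_p\frac hv\Bigl(\sqrt{t-s}+\int_s^t\bar k^{1/2}\Bigr)\le C_p\frac hv\sqrt{t-s},
\]
because $t-s\le M^{-1/2}$. H\"older's inequality now yields \eqref{hold}.

Define $H_i(t)=\ell(t)^{-1}\int_{t-\ell(t)}^tX_i(s)\,ds$ for $t\le t_*$, and continue it linearly to $H_i(1)=0$. For $t<t_*$,
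\[
\ell\dot H_i(t)=X_i(t)-X_i(t-\ell)+\dot\ell\,\{X_i(t-\ell)-H_i(t)\}.
\]
By \eqref{hold}, $\|\dot H_i\|_p^2+M\|H_i\|_p^2\le C_p\psi^2/\ell=C_p\kappa^2Nh^2\sqrt M/(v^2\nu)$ on $[0,t_*]$. On the last step, $\int_{t_*}^1\dot H_i^2dt=MH_i(t_*)^2$. So $H_i$ is admissible. Since $1/\nu$ is decreasing, \eqref{mom} and BDG give
\begin{equation}\label{size}
\|\cN_j(H_i)\|_p^2\le C_p\kappa^2N\cE\quad(j=1,2),\qquad\int_0^1\|H_i\|_2^2\,dt\le\frac{CN\cE}M\le C\cE .
\end{equation}

Next, $\sigma_i\bar O_i-\Gamma H_i=\Gamma(X_i-H_i)+(1-\chi)\sigma_i\bar O_i$. For $t\le t_*$, each term on the right has $L_2$ norm at most $Ch\ell(t)^{1/2}$. For the first, use \eqref{hold} and $\|\Gamma\|_4\le C\delta t\sqrt v$. For the second, use \eqref{ou} and the fact that $\nu\le3$ wherever $\chi<1$. Therefore
\begin{equation}\label{step2}
\|\langle\sigma_i\bar O_i-\Gamma H_i,\epsilon\rangle\|_2^2\le Ch^2\sum_{m=1}^{M-1}\ell(t_m)\le C\cE .
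\end{equation}

\emph{Step 3: crossing the regimes.} Define
\[
\Psi=\cN_1(H_2)+\cN_2(H_1).
\]
Its moments are bounded by \eqref{size}. By Lemma~\ref{lem5}, $(-1)^i\Psi$ has the same conditional mean given $\bY_i$ as
\[
\cN_1(H_i)-\cN_2(H_i)=\langle\Gamma H_i,\epsilon\rangle+\int_0^1\{\partial_u\mu_2(t,U_2)-\partial_u\mu_1(t,U_1)\}H_i\,dB .
\]
The last integral has second moment at most $C\cE$ by \eqref{size}. Together with \eqref{step1} and \eqref{step2}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\Psi^\circ$ be $\Psi$ truncated to $[-\kappa/2,\kappa/2]$. Under $\vartheta$, use the rule
\[
\pi_n=\tfrac12\{1+\Psi^\circ(v_{n-1},\zeta_n)\}.
\]
Both hypotheses belong to $\cP(\delta,\kappa)$ for large $N$. The restrictions involving $\delta$ and $\kappa$ hold by construction. Assumption~\ref{ass1}(c) follows from $\pi_n\in[1/4,3/4]$ and Chebyshev's inequality. For Assumption~\ref{ass1}(b), Lemma~\ref{lem4} gives $v_n\le\sigma_{2,n}^2(1)$ under $\vartheta$. Since $EZ_2(1)^2=\int_0^1e^{\beta(1-t)}a_2\,dt$, inequality \eqref{stable} yields $Ev_n\le C+(1-c)Ev_{n-1}$. The same inequality holds under $\vartheta^h$, where the state is a fair coin and both regimes satisfy \eqref{stable}.

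Let $p=\sqrt{\log N}$ and $\iota=e^{-C_1p}$. If $\tau=1$, then $\Psi=\Psi^\circ=0$. Otherwise, Lemma~\ref{lem7} gives, for $C_1$ large enough,
\[
\|\Psi-\Psi^\circ\|_2^2\le E|2\Psi/\kappa|^p\le\bigl[e^{Cp}\iota\{\log(1+\sqrt N)\}^{1/2}\bigr]^p\le e^{-2p^2}=N^{-2}.
\]

Fix the observed past. On $\{s_n=i\}$, the law of the day's data is $\frac12P_i[1+(-1)^i\Psi^\circ]$ under $\vartheta$ and $\frac12P_i^h$ under $\vartheta^h$. By Lemmas~\ref{lem6} and~\ref{lem7}, the squared Hellinger distance between the two conditional laws is at most
\[
C(\cE+h^4M+M^{-1}+N^{-2})=o(1/N),
\]
uniformly in the past. Here we used $N\cE\to0$ and $Nh^4M=\iota^4/(N\tau^2)\le\iota^4$.

Integrating out the days in reverse order, we see that the Hellinger affinity of the two full samples is at least $\{1-o(1/N)\}^N\to1$. Their total variation distance therefore tends to zero. The two values of $\omega_1$ differ by $(1-\gamma)h=(1-\gamma)\iota\,r_{N,M}(\delta,\kappa)$. Under one of the hypotheses, any estimator errs by at least half this amount with probability at least $1/2-o(1)$. Take $C_*=C_1+1$.
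\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

Let $d$ and $u$ be the vectors in the proof of Theorem~\ref{thm1} at the last iteration. Then $\hat u=u-d$ and $|\hat u|\le|u|$. The derivative bounds for the recursion give $|g_n|+|\hat g_n|\le C$ and
\begin{equation}\label{taylor}
\begin{split}
|\hat g_n-g_n|&\le C(|\hat\theta-\theta|+\lambda^n|\hat v_0-v_0|),\\
|d_n-g_n^\top(\hat\theta-\theta)|&\le C(|\hat\theta-\theta|^2+\lambda^n|\hat v_0-v_0|).
\end{split}
\end{equation}

Consider (a). By \eqref{contr} and \eqref{ident}, the last two iterates are within $O_p(\rho/\sqrt N)$ of $\theta$, and $|d|+|\hat v_0-v_0|=O_p(\rho)$. Lemma~\ref{lem2} and the conditions on $\tau$ and $M$ give $|e|=O_p(\rho\sqrt N)$ and $|u-e|=o_p(\rho)$.

With probability tending to one, $\hat\theta$ is interior, so $\sum_n\hat g_n\hat u_n=0$. By \eqref{taylor} and the Cauchy--Schwarz inequality, replacing $\hat g_n$ by $g_n$ changes this sum by $O_p(\rho^2\sqrt N)$. Since $\rho\to0$, we obtain
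\[
\sum_ng_ng_n^\top(\hat\theta-\theta)=\sum_ng_ne_n+o_p(\rho\sqrt N).
\]
As $\|b_n\|_2=o(\rho)$, the conditional covariance of the martingale $(\rho\sqrt N)^{-1}\sum_ng_ne_n$ converges to $V$. Lyapunov's condition holds because $\|e_n\|_4\le C\rho$. The martingale central limit theorem gives the normal limit.

By \eqref{taylor}, $\hat W/N\xrightarrow{p}W$. Since $|\hat u-e|=O_p(\rho)$,
\[
\frac{\hat V}{N\rho^2}=\frac1{N\rho^2}\sum_ng_ng_n^\top e_n^2+o_p(1)\xrightarrow{p}V,
\]
where the fourth moment bound allows $e_n^2$ to be replaced by its conditional mean. This proves (a).

Consider (b), and take $\delta=|\theta_2-\theta_1|/\operatorname{diam}\Theta_0$ and $\kappa=1$. Theorem~\ref{thm1} gives $|\hat\theta-\theta|=O_p(\rho/\sqrt N+\delta\tau\rho)=o_p(\delta)$. So $|\Pi\hat\theta|\ge c\delta$ with probability tending to one. For $z=(z_1,z_2)\in\mathbb R^3\times\mathbb R^3$, the sequence $g_n^\top z$ satisfies \eqref{drec} with $\gamma$ in place of $\gamma'$ and $z$ in place of $\theta'-\theta$. As in \eqref{ident}, this gives $(\sum_ng_ng_n^\top)^{-1}=O_p(1/N)$, and then $\hat W^{-1}=O_p(1/N)$ by \eqref{taylor}. Also $\hat V=O(|u|^2)=O_p(N\rho^2)$. Hence $\hat\Sigma=O_p(\rho^2/N)$, and $T_{N,M}\xrightarrow{p}\infty$ because $N\delta^2/\rho^2\to\infty$. \qed

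\end{document}
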